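# Preselected Paths Cannot Replace Backpressure: Throughput Lower Bounds for Every Polynomial Path Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive routing algorithms often work with a small set of candidate paths, such as a barycentric spanner, chosen before the traffic is known. We ask whether such a set can carry the traffic that backpressure routing carries, and prove that in the worst case it cannot, even approximately. For an absolute constant $c_0>0$ and all $4\le k\le n^{c_0}$, there is an $n$-node directed network in which any $n^k$ preselected routes per flow lose a throughput factor of $\frac18 n^{c_0\log\log k/\log k}$ for some arrival rates. This holds even if the traffic is split optimally among the routes after the rates are revealed. In particular, guaranteeing a polylogarithmic loss in directed networks requires $2^{n^{\Omega(1)}}$ routes. For every fixed $k$, a polynomial loss with a smaller exponent persists in undirected networks with node capacities and a single destination. Both lower bounds extend to half-duplex wireless networks.

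## I. Introduction

A multihop network can have exponentially many paths, so a routing algorithm cannot keep statistics for each of them. Online learning algorithms avoid this by using a barycentric spanner, a set of at most $|E|$ paths per flow whose costs determine all other path costs [1], [2]. Backpressure routing instead decides hop by hop, and supports the whole capacity region [3], [4].

Amar and Cohen [5] combined the two ideas in their OLSB algorithm, with the aim of maximizing throughput while learning link costs. Their selection rule ranges over a spanner, which keeps its complexity polynomial. A spanner is chosen to represent costs, however, and their design raises the corresponding question for throughput:

*Does every network have a polynomial-size set of paths, independent of the traffic, that supports a substantial fraction of its capacity region?*

Such a set would reduce joint learning and routing to splitting traffic at the sources among polynomially many arms. We show that it need not exist.

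### A. Preselected Paths in Undirected Networks with Link Capacities

Räcke [6] proved that in these networks one fixed distribution over paths per flow loses only a factor $O(\log n)$. Hajiaghayi, Kleinberg and Leighton [7] introduced *semi-oblivious routing*, in which polynomially many paths are fixed in advance and their rates adapt to the traffic. This is the model of our question. They proved a lower bound of $\Omega(\log n/\log\log n)$. Zuzic, Haeupler and Roeyskoe [8] showed that a few sampled paths achieve a polylogarithmic loss. For this class, the question is settled up to logarithmic factors.

### B. Preselected Paths under Directed Links or Node Capacities

Wireless networks fall outside this class. Their links may be directed, as in [5], and the links at a node share one radio. With directed links or node capacities, a single fixed distribution can lose a factor $\Omega(\sqrt n)$ [9], [10].

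Much less is known when the rates can adapt. A polynomial loss was proved in [7] for directed networks with $O(n^{1/5})$ paths per flow. The matching contractors of Assadi, Bernstein, Langley, Lau and Wang [11] give a polynomial loss in two-hop networks, again with a sublinear number of paths. To our knowledge, no superlogarithmic lower bound was known for path sets of arbitrary polynomial size.

### C. Main Results

For **directed networks**, we prove that $n^k$ routes per flow can be forced to lose a factor $\frac18n^{c_0\log\log k/\log k}$, for all $4\le k\le n^{c_0}$ (Theorem 1). Thus, semi-oblivious routing has a polynomial worst-case competitive ratio for every polynomial path budget.

For **undirected networks with node capacities**, we prove a worst-case loss of $n^{\varepsilon(k)}$ for every fixed $k$ and large $n$, where $\varepsilon(k)=2^{-O(k\log^2k)}$ (Theorem 2). All flows in this construction share one destination.

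In the undirected case with capacity ratio at most $n$, the exponent must tend to zero as $k$ grows (Proposition 3). This upper bound adapts the flow shortcuts of Haeupler, Long, Saranurak and Wang [12] (see also [13]), and we include it only for comparison.

Two ingredients of the directed construction have precedents. Representing local labelings by shared resources, and taking products, is familiar from hardness reductions such as [14]. Using strict convexity to exclude unintended paths goes back to Behrend [15] and Hesse [16]. Both constructions rest on one new feature: a flow must know far more than $\log n$ bits about the traffic to avoid congestion.

### D. Organization

Section II gives the model. Section III describes the two networks. Section IV states the bounds, and Section V derives their consequences for wireless networks and learning. Section VI concludes. The proofs are in the Appendix.

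## II. System Model and Problem Statement

Let $G=(V,E)$ be a directed or undirected graph with $n$ nodes and node capacities $c(v)>0$. We write $c(X)=\sum_{v\in X}c(v)$ and $[m]=\{1,\dots,m\}$. The logarithm $\log$ has base 2.

A *flow* $f$ is a source-destination pair with arrival rate $\lambda_f$. A routing splits $\lambda_f$ among the loop-free paths of $f$. The *load* of a node is the total rate of the paths that contain it. The *capacity region* $\Lambda$ consists of the vectors $\lambda$ that can be routed with load at most $c(v)$ at every node $v$.

A *route* of $f$ is a probability distribution over its paths. A *route table* $\mathcal B$ of size $S$ assigns at most $S$ routes to each flow. It may depend arbitrarily on the network and its link costs, but not on $\lambda$. Let $\Lambda(\mathcal B)$ be the set of vectors $\lambda$ that can be split among these routes within the capacities. The split may depend on the whole vector $\lambda$. Define
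$$
\operatorname{loss}(\mathcal B)=\inf\{\alpha\ge1:\ \Lambda\subseteq\alpha\Lambda(\mathcal B)\}.
$$

A single path is a route, so a barycentric spanner is a table of size at most $n^2$. More generally, suppose that the source writes $b$ bits in a packet header, and that the nodes forward by fixed, possibly randomized, rules. This defines a table of size $2^b$. Our objective is to bound the smallest loss attainable with a given table size.

## III. The Network Constructions

In each network, a random variable $\omega$ determines a set of *active* flows and a set of *hot* nodes. The active traffic is feasible, and the hot nodes have small total capacity. A path chosen without knowing $\omega$ is very unlikely to avoid the hot nodes.

### A. The Directed Network

Fix a prime $p$, an integer $2\le W\le p$, and an even integer $j\ge2$. Put $Q=256W$.

**Users and resources.** Take $j$ copies of the grid $[W]\times\mathbb F_p$, called *sheets*. A *line of slope* $b\in[p]$ in a sheet is a set $\{(w,x+bw):w\in[W]\}$. It has one point in each column $w$. Two lines of different slopes through a point share no other point. Let $\omega$ give every point an independent uniform label in $[Q]$.

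- A *user* consists of one point in each sheet and a label for each of these $j$ points. It is *active* if all its labels agree with $\omega$.
- A *stage-$b$ resource* consists of one line of slope $b$ in each sheet and a labeling $g\in[Q]^{j\times W}$ of these lines. It is *hot* if $g$ agrees with $\omega$.

There are always $(Wp)^j$ active users and $p^{j+1}$ hot resources.

At stage $b$, user $i$ makes a *guess* $\gamma\in[Q]^{j\times W}$ of the labels on the slope-$b$ lines through its points. For a resource on these lines, call a sheet *matched* if $g$ and $\gamma$ agree there in some column other than that of the user's point. The user must then use every resource in the set $R(i,b,\gamma)$. This set consists of the resources on these lines that give the user's points the user's labels and have at most $j/2$ matched sheets.

**The graph.** Identify the guesses with $\mathbb Z_J$, where $J=Q^{jW}$. Number the pairs $(i,y)$ of a user and an element $y\in\mathbb Z_J$ by $\nu=1,\dots,N$. Form the ordered list

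> gate 0, the stage-1 resources, gate 1, …, the stage-$p$ resources, gate $p$,

and give its items the *heights* $0,1,\dots,T$. Put $A=TN^2+1$.

The nodes are the *gate nodes* $(\nu,b,z)$ and the *resource nodes* $(\theta,y,z)$. Here $0\le b\le p$, $\theta$ is a resource, $y\in\mathbb Z_J$, and $z\in\mathbb Z_A^2$ is the node's *position*. A node has the height of its gate or resource.

There is a flow $(\nu,z)$ for each $\nu=(i,y)$ and each $z\in\mathbb Z_A^2$. Its position at height $\eta$ is
$$
z+\eta\,(\nu,\nu^2). \tag{1}
$$
For every stage $b$ and guess $\gamma$, this flow creates a directed *chain* of links. The chain starts at $(\nu,b-1,\cdot)$, visits the nodes $(\theta,y+\gamma,\cdot)$ for $\theta\in R(i,b,\gamma)$ in order of height, and ends at $(\nu,b,\cdot)$. All positions are given by (1). The source and destination of the flow are its nodes at gates $0$ and $p$.

Every node has capacity $W^{j/2}$. A flow is active if its user is active, and then it has rate 1. A resource node is hot if its resource is hot.

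### B. The Undirected Network

Here we use a recursion in which every path must cross one smaller network forward and another one backward. Fix a sufficiently large integer $h$ and an integer $t\ge4^h$. For $0\le d,m\le h$, put
$$
t_d=h^{3d}t,\qquad r=t_h,\qquad s_m=(2h-m)r,\qquad M=16h^3r .
$$
There is a *register* for each $a\in\{0,1\}^h$, with its own ground set $\Omega_a$ of size $2M$. For a binary string $w$, let $m(w)$ be its number of ones, and let $I(w)$ be the set of registers with prefix $w$.

**The graph.** A *gadget of type $w$* is built from available sets $\Omega'_a\subseteq\Omega_a$, $a\in I(w)$. It has a *hub*, and one *port* for each tuple of $s_{m(w)}$-element subsets of these sets. If $|w|=h$, each port is joined to the hub. Otherwise, put $m=m(w)$ and proceed as follows.

1. For each tuple $u=(u_a)_{a\in I(w1)}$ of $s_m$-element sets $u_a\subseteq\Omega'_a$, build a *cell*. It consists of an *entry* gadget of type $w0$ on the sets $\Omega'_a$ and an *exit* gadget of type $w1$ on the sets $\Omega'_a\setminus u_a$. The hubs of these two gadgets are identified.
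2. Port $x$ of the entry gadget in cell $u$ serves as port $(x,u)$ of the whole gadget.
3. Create a *relay of type $w$* for each tuple $Z=(Z_a)_{a\in I(w1)}$ of $(s_m+s_{m+1})$-element sets $Z_a\subseteq\Omega'_a$. Join port $v$ of the exit gadget in cell $u$ to the relay with $Z_a=u_a\cup v_a$.
4. Join all these relays to a new hub.

The network is the gadget whose type is the empty string, built on the full ground sets. There is a flow from each of its ports to its hub.

A type-$w$ relay lies inside one cell for each proper prefix of $w$. We call the sets indexing these cells its *enclosing sets*. The relay is specified by $Z$ and its enclosing sets. All choices of the prescribed sizes that are pairwise disjoint within each register occur, because a cell's sets are removed when passing to its exit gadget.

**Traffic and capacities.** Let $\omega$ consist of independent uniform $M$-element sets $U_a\subset\Omega_a$. Define *side $m$* of register $a$ to be $U_a$ for even $m$, and $\Omega_a\setminus U_a$ for odd $m$. An element of a set of size $s_m$ is *misplaced* if it is not on side $m$. A flow is active if its port has no misplaced element. The active flows have equal rates that sum to 1.

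For a relay of type $w$, with $m=m(w)$, let $X$ be the number of misplaced elements in its enclosing sets. For $a\in I(w1)$, put $\delta_a=|Z_a\cap\text{side }m|-s_m$, and let
$$
\delta^{+}=\sum_a\max(\delta_a,0),\qquad \delta^-=\sum_a\max(-\delta_a,0).
$$
The relay is *exact* if $X=\delta^+=\delta^-=0$. The number $N_w\ge1$ of exact relays of type $w$ does not depend on $\omega$. Every type-$w$ relay has capacity $1/N_w$, and all other nodes have capacity 1. A relay of type $w$, with $d=|w|$, is *hot* if
$$
X\le t_d,\qquad \delta^-\le t_d,\qquad \delta^+\ge t_{d+1}/2. \tag{2}
$$

## IV. Performance Analysis

The first network gives the following bound.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, whenever $4\le k\le n^{c_0}$, there is a directed acyclic network with $n$ nodes and equal node capacities in which every route table $\mathcal B$ of size at most $n^k$ satisfies*
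$$
\operatorname{loss}(\mathcal B)\ \ge\ \tfrac18\, n^{\,c_0\log\log k/\log k}.
$$

For fixed $k$, the loss is polynomial in $n$. For $k=n^\delta$ with $0<\delta\le c_0$, it is at least $\frac18(\delta\log n)^{c_0/\delta}$. Hence, for every fixed $a$, guaranteeing a loss of $(\log n)^a$ requires $2^{n^{\Omega(1)}}$ routes. With fixed forwarding rules, it requires headers of $n^{\Omega(1)}$ bits. Splitting each node into a link gives the same theorem for link capacities, with a different constant.

The second network shows that a polynomial loss needs neither directed links nor multiple destinations.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge4$, $\varepsilon=2^{-Ck\log^2k}$, and $\log n\ge1/\varepsilon$. Then there is an undirected network with $n$ nodes and node capacities in $[1/n,1]$ in which every route table of size at most $n^k$ has loss at least $n^\varepsilon$. The loss is attained by traffic with a single destination.*

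For undirected networks there is a complementary upper bound.

**Proposition 3** (adapted from [12])**.** *Consider an undirected network with $n$ nodes and node capacities in $[1/n,1]$. For every integer $1\le h\le\log n$, it has a table of at most $n^{12\cdot2^h}$ paths per flow with loss $O(h\,n^{2/h}\log^2n)$.*

For this class, the best worst-case loss exponent with $n^k$ routes therefore lies between $2^{-O(k\log^2k)}$ and $O(1/\log k)$. Every positive exponent is achieved by some polynomial budget, but no fixed polynomial budget achieves a loss of $n^{o(1)}$.

The results also separate the two classes. With $h=\lceil\log n/\log\log n\rceil$, Proposition 3 gives a polylogarithmic loss with $2^{n^{o(1)}}$ paths. By Theorem 1, this is impossible for directed networks.

## V. Consequences for Wireless Networks and Learning

### A. Half-Duplex Networks

In a half-duplex network, each link has a rate, and the links scheduled in a slot must form a matching. Given a node-capacitated network, subdivide each link $(u,v)$ by a new node, and give the two halves the rates $c(u)$ and $c(v)$. The result has at most $n^2$ nodes, and the paths between original nodes are unchanged.

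Every schedule carries a load of at most $c(v)$ at an original node $v$, since all links at $v$ have that rate. Conversely, a routing with loads at most $c(v)/3$ keeps every node busy for at most $2/3$ of the time. Such a routing can be scheduled, because a multigraph of maximum degree $\Delta$ is a union of at most $3\Delta/2$ matchings [17].

The loss of a table thus decreases by a factor of at most 3. The lower bounds of Theorems 1 and 2 therefore hold for directed and undirected half-duplex networks, respectively, with different constants.

### B. Learning over a Fixed Path Set

Let $\mathcal B$ be a table of paths with loss at least $\alpha>2$. Then some $\lambda\in(2/\alpha)\Lambda$ lies outside the closed set $\Lambda(\mathcal B)$. Consider any policy that delivers packets only along paths of $\mathcal B$. Its expected deliveries in $\tau$ slots, divided by $\tau$, lie within $o(1)$ of $\Lambda(\mathcal B)$. Its expected backlog is therefore $\Omega(\tau)$.

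In our networks, every policy confined to a barycentric spanner is thus unstable at some load that is a polynomially small fraction of capacity. This is so even if the policy knows all costs and arrival rates.

The regret bound of [5] is not contradicted, since OLSB forwards by backpressure and its packets may leave the spanner. The results show that this freedom is necessary. A spanner can serve for estimating costs, but the set of paths used for forwarding must adapt to the traffic, as it also does in [18].

## VI. Conclusion

In the worst case, every polynomial budget of preselected routes loses a polynomial factor of throughput. This holds in directed networks, and in undirected node-capacitated networks with one destination.

The optimal exponents remain open. In the undirected case, our bounds leave a wide gap in their dependence on $k$. In the directed case, we do not know whether the exponent tends to zero as $k$ grows.

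## VII. Appendix

### A. A Bottleneck Lemma

**Lemma 1.** *Let a random variable $\omega$ with finitely many values determine the active flows and the hot nodes. Suppose that:*

1. *Giving each active flow the same fixed rate always yields a vector in $\Lambda$ with total rate $D$.*
2. *The hot nodes always have total capacity at most $H$.*
3. *For every flow $f$ and every fixed path of $f$, the conditional probability, given that $f$ is active, that the path has fewer than $L$ hot nodes is at most $q$.*

*Then every table of size $S\le1/(4q)$ has loss at least $DL/(4H)$.*

*Proof.* Call a route *good* for $\omega$ if it puts mass at least $1/2$ on paths with fewer than $L$ hot nodes. By Markov's inequality and a union bound, a flow has a good route with probability at most $2qS\le1/2$, given that it is active. So for some $\omega$, the active flows with no good route have total rate at least $D/2$.

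Each unit of their traffic places a total load of at least $L/2$ on the hot nodes. If the table supports $\beta$ times the rate vector, then $\beta DL/4\le H$. ∎

### B. Proof of Theorem 1

**Step 1: The paths of a flow.** We claim that every path of flow $(\nu,z)$ consists of one of its own chains from each stage.

For the $l$th link of such a path, choose a flow that created the link. Let $\nu_l$ be the index of that flow, and let $\Delta_l>0$ be the link's gain in height. The link changes the position by $\Delta_l(\nu_l,\nu_l^2)$. Comparing the endpoints of the path gives
$$
\sum_l\Delta_l=T,\qquad \sum_l\Delta_l\nu_l=T\nu,\qquad \sum_l\Delta_l\nu_l^2=T\nu^2 .
$$
The last two equations hold modulo $A$, and hence over the integers, since both sides lie in $[0,A)$. It follows that $\sum_l\Delta_l(\nu_l-\nu)^2=0$, so $\nu_l=\nu$ for every $l$.

The positions along the path therefore obey (1), and every link was created by $(\nu,z)$ itself. Chains of this flow with different guesses have different coordinates $y+\gamma$, so they meet only at gates. This proves the claim.

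**Step 2: Feasibility.** Let every active user guess the true labels at every stage. Fix a resource that is used by some active user. Let $m_a\le W$ be the number of points of its line in sheet $a$ at which its labeling agrees with $\omega$.

Every active user that uses the resource has its points among these, so there are at most $\prod_am_a$ such users. For any one of them, at least $j/2$ sheets are unmatched, and $m_a=1$ in those sheets. The resource therefore has at most $W^{j/2}$ users.

Route each active flow along the chains of its user's guesses. A user $i$ that uses $\theta$ with guess $\gamma$ sends exactly one flow through the node $(\theta,y',z')$. Indeed, $y=y'-\gamma$ determines $\nu$, and then (1) determines $z$. A gate node carries at most one flow. All capacities are respected.

**Step 3: Fixed paths meet many hot nodes.** By Step 1, a path corresponds to fixed guesses $\gamma_1,\dots,\gamma_p$ of a user $i$. Condition on $i$ being active.

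The hot stage-$b$ resource on the lines of $i$ belongs to $R(i,b,\gamma_b)$ unless more than $j/2$ sheets are matched. Each sheet is matched independently with probability at most $W/Q=2^{-8}$. So the path avoids this resource with probability at most $2^j2^{-4j}=2^{-3j}$.

These events are independent across stages, since the lines share only the points of $i$. As $j\ge2$, the path has fewer than $p/2$ hot nodes with probability at most
$$
2^p\,2^{-3jp/2}\le2^{-jp}.
$$

Apply Lemma 1 with
$$
D=(Wp)^jJA^2,\qquad H=p^{j+1}JA^2W^{j/2},\qquad L=p/2 .
$$
Every table of size at most $2^{jp-2}$ has loss at least $W^{j/2}/8$.

**Step 4: Parameters.** Take $W=\lfloor\log p/\log\log p\rfloor$. For large $p$ we have $Q^W\le p^2$. The quantities $J,N,T,A$ are then all $p^{O(j)}$, so the network has at most $p^{C_0j}$ nodes for an absolute constant $C_0$.

Given $k$, choose a prime $p$ between $\max(k^2,p_0)$ and twice this number, where $p_0$ is a large absolute constant. Then
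$$
2C_0k\log p\le p-1,\qquad \log p=\Theta(\log k).
$$
If $c_0$ is small enough, $4\le k\le n^{c_0}$ implies $p^{2C_0}\le n$. Let $j\ge2$ be the largest even integer with $p^{C_0j}\le n$, and add isolated nodes to reach $n$. By maximality, $n\le p^{2C_0j}$. Hence
$$
k\log n\le j(p-1)\le jp-2,
$$
so Step 3 applies to tables of size $n^k$. Finally, for small enough $c_0$,
$$
\log W^{j/2}\ \ge\ \frac{\log n\,\log W}{4C_0\log p}\ \ge\ c_0\log n\,\frac{\log\log k}{\log k}.\qquad∎
$$

### C. Proof of Theorem 2

**Step 1: The history of a path.** A *history* specifies, for every register $a$, disjoint sets $u_a^0,\dots,u_a^{m(a)}\subset\Omega_a$ with $|u_a^m|=s_m$. Its port is $(u_a^0)_a$. For each $w$ with $|w|<h$, it determines one relay of type $w$:

- the relay has $Z_a=u_a^{m(w)}\cup u_a^{m(w)+1}$ for $a\in I(w1)$;
- its enclosing sets are the $u_a^{m(w')}$, for $w'$ a proper prefix of $w$ and $a\in I(w'1)$.

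We claim that every path of a flow visits all the relays of some history with that flow's port.

We argue by induction over gadgets. Follow a path inside a type-$w$ gadget, from a port to the hub, up to its first type-$w$ relay. Until then it stays in one cell $u$. It crosses the entry gadget to the common hub, and then crosses the exit gadget to a port $v$. The relay is $(u_a\cup v_a)_a$. Applying the induction to the first piece and to the reverse of the second proves the claim.

The same recursion produces, for every history, a *direct path* that visits its relays and no others.

We say that the sets $u_a^{m(w)+1}$, $a\in I(w1)$, are *created at* $w$. Every set of a history other than those of its port is created at exactly one string. If $w'$ is a prefix of $w$, possibly $w$ itself, then each $u_a^{m(w')}$ with $a\in I(w'1)$ either belongs to the port or is created at a proper prefix of $w$.

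**Step 2: Feasibility.** Choose a uniform history without misplaced elements, and send one unit along its direct path. Its port is active and all its relays are exact.

The permutations of the sets $\Omega_a$ that preserve the sets $U_a$ preserve this distribution. They act transitively on the active ports and on the exact relays of each type. So all active flows receive equal rates, and each exact type-$w$ relay has load $1/N_w$. Other relays have load 0, and the remaining nodes have load at most 1.

**Step 3: The hot relays have total capacity at most $e^{-t}$.** In one register, consider disjoint sets of sizes $\sigma_1,\dots,\sigma_l$ that have $x_1,\dots,x_l$ elements in $U_a$. With $x=\sum_i x_i$ and $\sigma=\sum_i\sigma_i$, the number of choices is
$$
(M)_x\,(M)_{\sigma-x}\prod_i\frac1{\sigma_i!}\binom{\sigma_i}{x_i}, \tag{3}
$$
where $(M)_x$ is the falling factorial. For the sets that specify a relay,
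$$
\sigma\le(h+1)2hr\le M/(4h).
$$
Changing $x$ by one therefore multiplies $(M)_x(M)_{\sigma-x}$ by at most $\kappa=(1-\frac1{4h})^{-1}\le2$.

Fix $w$, and put $d=|w|$ and $m=m(w)$. Prescribe the number of misplaced elements in each enclosing set, and prescribe every $\delta_a$. By (3), the number of such relays divided by $N_w$ is at most the product of the following factors.

(a) An enclosing set of size $\sigma_i$ with $\ell$ misplaced elements contributes $2^\ell\binom{\sigma_i}{\ell}$.

(b) A set $Z_a$ with $\delta_a\ge0$ contributes
$$
\kappa^{\delta_a}\frac{\binom{s_m+s_{m+1}}{s_m+\delta_a}}{\binom{s_m+s_{m+1}}{s_m}}
\le\Big(\frac{\kappa s_{m+1}}{s_m}\Big)^{\delta_a}\le e^{-\delta_a/(4h)},
$$
because $s_{m+1}/s_m\le1-\frac1{2h}\le(1-\frac1{4h})^2$.

(c) A set $Z_a$ with $\delta_a<0$ similarly contributes at most $(\kappa s_m/s_{m+1})^{|\delta_a|}\le4^{|\delta_a|}$.

There are fewer than $2^h$ enclosing sets, so their total size is at most $B=2^{h+1}hr$. By Vandermonde's identity, the products of the factors (a), summed over all cases with $X\le t_d$, total at most
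$$
\sum_{\ell\le t_d}2^\ell\binom B\ell\le(2eB/t_d)^{t_d}.
$$
There are at most $(4hr)^{2^h}$ vectors $(\delta_a)_a$. By (2), the hot relays of type $w$ have total capacity at most
$$
(8eB/t)^{t_d}\,(4hr)^{2^h}\,e^{-h^2t_d/8}. \tag{4}
$$
For large $h$ and $t\ge4^h$, we have $\ln(8eB/t)\le4h\ln h$ and $2^h\ln(4hr)\le t$. So (4) is at most $e^{-2t}$. Summing over fewer than $2^h\le e^t$ types proves the bound.

**Step 4: A path without hot nodes has few misplaced elements.** Fix a path and a history for it as in Step 1, independently of $\omega$. Suppose that its flow is active and that it has no hot node. We show by induction on $|w|$ that the sets created at the proper prefixes of $w$ contain at most $t_{|w|}$ misplaced elements in total.

This is trivial for the empty string. Assume it for $w$, with $d=|w|<h$. For $a\in I(w1)$, let $\ell_a$ and $\ell'_a$ count the misplaced elements of $u_a^{m(w)}$ and $u_a^{m(w)+1}$. The type-$w$ relay of the history has $\delta_a=\ell'_a-\ell_a$.

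By the last observation of Step 1, this relay has $X\le t_d$ and $\delta^-\le\sum_a\ell_a\le t_d$. It is not hot, so $\delta^+<t_{d+1}/2$. Hence $\sum_a\ell'_a\le t_d+t_{d+1}/2$. The total for $w0$ and for $w1$ is at most
$$
2t_d+t_{d+1}/2\le t_{d+1},
$$
which completes the induction.

In particular, at most $r$ misplaced elements are created at each string, and at most $2^hr$ altogether.

**Step 5: This event is unlikely.** The history has $\sum_am(a)=h2^{h-1}$ created sets, each of size at least $hr$. They contain $K\ge h^22^{h-1}r$ distinct elements, none of which belongs to the port. For large $h$, Step 4 requires that at most $K/20$ of them be misplaced.

Condition on the flow being active, and reveal the sides of these elements one at a time. At most $M/(4h)$ elements are ever revealed in a register, including those of the port. Each new element is therefore misplaced with conditional probability at least
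$$
\frac{M-M/(4h)}{2M}\ge0.45 .
$$
By comparison with a binomial variable and Hoeffding's inequality, the path has no hot node with probability at most
$$
e^{-2(0.4)^2K}\le\tfrac14\exp(-h^22^hr/8).
$$
Apply Lemma 1 with $D=L=1$ and $H=e^{-t}$. Every table of size at most $\exp(h^22^hr/8)$ has loss at least $e^t/4$.

**Step 6: Parameters.** A node is specified by its type, its role (port, relay or hub), and at most $2^h$ sets of prescribed sizes at most $2hr$. Here each $Z_a$ is counted as two sets. Each set has at most $\binom{2M}{2hr}\le(16eh^2)^{2hr}$ values. For large $h$, the number of nodes is therefore at most
$$
\exp(5\cdot2^hhr\ln h)=e^{\beta t},\qquad \beta=5\cdot2^hh^{3h+1}\ln h .
$$

Take $h=\lceil C_1k\log k\rceil$, with $C_1$ an absolute constant large enough that the estimates above hold and $h\ge80k\ln h$. Put $t=\lfloor(\ln n)/\beta\rfloor$, and add isolated nodes to reach $n$. Since $4^h\beta=2^{O(k\log^2k)}$, the hypothesis on $n$ gives $t\ge4^h$ when $C$ is large. Then $\ln n\le2\beta t$, and
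$$
k\ln n\le10k\,2^hhr\ln h\le h^22^hr/8 .
$$
By Step 5, every table of size at most $n^k$ has loss at least $e^t/4\ge n^{1/(4\beta)}\ge n^\varepsilon$. The capacities lie in $[1/n,1]$ because $N_w\le n$. ∎

### D. Proof of Proposition 3

We use the following form of the flow-cut theorem for node capacities [19], [20].

*There is an absolute constant $C_2$ such that the following holds for every connected undirected graph $K$ on at most $n$ nodes, every node weighting $\pi\ge0$ with $\pi(K)>0$, and every $\rho>0$. Either the rates $\pi(u)\pi(v)/\pi(K)$, over all ordered pairs of distinct nodes, can be routed with loads at most $\rho c$, or the nodes have a partition $(A,Y,B)$ with no link between $A$ and $B$ and*
$$
c(Y)<\psi\min\{\pi(A\cup Y),\pi(B\cup Y)\},\qquad \psi=C_2\log n/\rho .
$$

**Step 1: A hierarchy.** Rescale the capacities to lie in $[1,n]$. Put $\rho=8C_2n^{2/h}\log^2n$ and $X_0=V$.

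Given $X_i$, let $\pi=c$ on $X_i$ and $\pi=0$ elsewhere. Starting from $G$, repeatedly delete such a set $Y$ from any component in which the rates cannot be routed. Let $X_{i+1}$ be the union of the deleted sets.

Since $\pi(Y)\le c(Y)$ and $\psi\le1/2$, each deletion satisfies $c(Y)\le2\psi\min\{\pi(A),\pi(B)\}$. Charge this amount to the lighter side in proportion to $\pi$. A node is charged at most $2\log n$ times, because the weight of its component halves each time. Hence
$$
c(X_{i+1})\le4\psi\log n\cdot c(X_i)=\tfrac12n^{-2/h}c(X_i).
$$
It follows that $c(X_h)<1$, so $X_h=\emptyset$.

For each level $i<h$ and each component of $G-X_{i+1}$, store the routing of the rates above. By flow decomposition, at most $n^2$ paths per pair suffice.

**Step 2: Rerouting.** Take any feasible routing, and process each of its paths starting at level $h-1$. A piece processed at level $i$ avoids $X_{i+1}$, so it lies in a component $K$ of $G-X_{i+1}$. If it misses $X_i$, pass it to level $i-1$.

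Otherwise, let $u$ and $v$ be its first and last nodes in $X_i$. Choose $z\in K$ with probability $\pi(z)/\pi(K)$. Replace the part from $u$ to $v$ by stored paths from $u$ to $z$ and from $z$ to $v$, drawn in proportion to their stored rates. Pass the parts strictly before $u$ and strictly after $v$ to level $i-1$. Nothing remains after level 0.

At each level, a node $u$ is a first node at total rate at most $c(u)=\pi(u)$, and the same holds for last nodes. So each level uses at most twice its stored routing. The total load is at most $(2h\rho+1)c$.

Each resulting walk is determined by fewer than $2^{h+1}$ stored or one-node paths, chosen from at most $hn^4+n<n^6$. There are thus at most $n^{12\cdot2^h}$ possible walks, and this collection does not depend on the traffic. Erasing their loops gives the table. ∎
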